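# Two Thresholds for Factor Uncertainty in High-dimensional Robust Portfolios

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Yang, Shang and Zhu (2024) make a large portfolio distributionally robust by placing a Wasserstein ball on the estimated latent factors while holding the estimated loadings fixed. This paper asks what any uncertainty set of that kind can deliver out of sample. For the minimum variance portfolio with $p$ assets, $T$ observations, $p/T\to c$ and efficiently weighted principal components, there are two sharp thresholds. If $c>1/4$, no uncertainty set on the factors bounds the true factor variance of its own portfolio with limiting probability $1/2$ or more. For factors weaker than pervasive that probability tends to zero, whereas a Wasserstein ball of size $\delta$ succeeds whenever $c<\sqrt\delta/(1+\sqrt\delta)^2$. If $c\le1$, the size given by $(1+\sqrt\delta)^{-2}=(1-p/T)_+$ attains the Gaussian local minimax regret over all portfolio rules, constant included, for known or diagonal error covariance. If $c>1$, no uncertainty set on the factors attains it.

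## 1 Introduction

The minimum variance portfolio of Markowitz (1952) solves
$$\min_w\ w^\top \mathrm{Var}(r_t)\,w\qquad\text{s.t. } w^\top\mathbf 1=1,\tag{1.1}$$
where $r_t$ is a vector of $p$ asset returns. Because the distribution of $r_t$ must be estimated, robust versions of (1.1) minimize the worst variance over a set of plausible models. Goldfarb and Iyengar (2003) built such sets for the parameters of a factor model. Mohajerin Esfahani and Kuhn (2018) used Wasserstein balls and treated the optimal value as a certificate of out-of-sample performance. Blanchet, Chen and Zhou (2022) reduced the Wasserstein mean-variance problem to a penalized one and calibrated its radius in fixed dimension.

Recently, Wu, Yang, Shang and Zhu (2024) (hereafter, WYSZ) proposed a high-dimensional version in which the adversary moves only the $K$ common factors. They select an uncertainty size of order $1/T$ and prove that it can be estimated consistently. The out-of-sample behavior of their portfolio is studied numerically. Their adversary cannot touch the $pK$ estimated loadings, which raises a question: **can uncertainty about the factors stand in for uncertainty about the loadings?**

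This paper answers the question for all uncertainty sets on the factors at once. First, every such set acts through a single $K$-vector, and the true factor exposure equals that vector plus an explicit bias and a normal error. Second, the worst-case variance can be a reliable certificate only if $p/T$ is asymptotically at most $1/4$. Its coverage is not monotone in the radius. Third, the regret-minimizing radius depends on $p/T$ alone and does not vanish. Finally, this radius is locally minimax among all portfolio rules up to $p/T=1$, beyond which every uncertainty set on the factors is inefficient.

The paper also relates to work on estimation error in factor portfolios. That noisy loadings leave an optimized portfolio under-hedged is known; see Shepard (2009) and Goldberg, Papanicolaou and Shkolnik (2022). Gurdogan and Shkolnik (2024) remove this bias for several factors and fixed $T$, without a convergence rate. Ding, Li and Zheng (2021) and Chang, Ding, Shi and Zhang (2026) study when estimated portfolios approach the oracle risk. In the present setting every radius has a risk ratio tending to one, so comparing radii requires the limit law of the regret.

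Lam (2021) showed that in smooth fixed-dimensional problems robustification cannot improve the limiting regret of empirical optimization. Here it improves that regret strictly, although the uncertainty set has fixed dimension. Tuning an inflation parameter to cancel a bias goes back to Nagar (1959), and Jakobsen and Peters (2022) connect such $k$-class estimators to distributional robustness. Aolaritei, Shafiee and Dörfler (2022) optimize the radius in high-dimensional regression. To my knowledge the two thresholds, the radius formula and its optimality are new.

Section 2 sets up the problem. Section 3 studies coverage and the choice of radius, and Section 4 gives the optimality theory. Section 5 evaluates the limits numerically and Section 6 concludes. Proofs are in the Appendix.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_1$ is the maximum absolute column sum, and $C$ is a generic constant. The standard normal distribution function is $\Phi$, and $\Rightarrow$ denotes weak convergence.

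## 2 Methodology

### 2.1 Factor model and uncertainty sets

Returns follow
$$r_t=BF_t+e_t,\qquad \mathrm{Var}(F_t)=I_K,\quad \mathrm{Var}(e_t)=\Sigma_e,$$
where $B=(b_1,\dots,b_p)^\top$ and $K$ is fixed and known. Let $R$ be the $p\times T$ matrix of demeaned returns. Let $\widehat\Sigma_e$ be a positive definite estimator of $\Sigma_e$, and put $W=\widehat\Sigma_e^{-1}$ and $W_0=\Sigma_e^{-1}$.

The columns of $\widehat F/\sqrt T$ are the $K$ leading eigenvectors of $R^\top\Omega R$, and $\widehat B=R\widehat F/T$. Taking $\Omega=I_p$ gives ordinary principal components. Taking $\Omega=W$ gives weighted principal components (Choi, 2012). Write $\Omega_0=I_p$ or $\Omega_0=W_0$ accordingly. The empirical law $\mathbb P_T$ of the estimated factors has covariance $I_K$. WYSZ normalize the uncentered second moment instead; I center so that the factor mean plays no role.

An *uncertainty set* $\mathcal U$ is any set of square-integrable laws on $\mathbb R^K$ that contains $\mathbb P_T$. It may depend on the data, and even on the true parameters. Define
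$$\Psi(x)=\sup_{\mathbb P\in\mathcal U}x^\top\mathrm{Var}_{\mathbb P}(F)\,x,\qquad 
\widehat w_{\mathcal U}=\arg\min_{w^\top\mathbf 1=1}\left\{\Psi(\widehat B^\top w)+w^\top\widehat\Sigma_ew\right\}.\tag{2.1}$$

The leading example is the set of laws within squared Euclidean transport cost $\delta$ of $\mathbb P_T$. For this ball,
$$\Psi(x)=\|x\|^2/\tau(\delta),\qquad \tau(\delta)=(1+\sqrt\delta)^{-2}.$$
Minkowski's inequality gives the upper bound, and the map $F\mapsto F+\sqrt\delta\,xx^\top F/\|x\|^2$ attains it. Denote the resulting portfolio by $\widehat w_\delta$. The case $\delta=\infty$ means $\tau=0$ and forces $\widehat B^\top w=0$.

### 2.2 Reduction to the factor exposure

Regress $\mathbf 1$ on the loadings by generalized least squares, and set
$$M=B^\top W_0B,\quad h=M^{-1}B^\top W_0\mathbf 1,\quad m=\mathbf 1-Bh,\quad q=m^\top W_0m,\quad D=M^{-1}+hh^\top/q.$$
Hats denote the same quantities computed from $(\widehat B,W)$. For $y\in\mathbb R^K$ let
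$$\widehat w(y)=\widehat q^{-1}\left\{(1-\widehat h^\top y/\widehat q)\,W\widehat m+W\widehat B\widehat M^{-1}y\right\}.\tag{2.2}$$
Then $\mathbf 1^\top\widehat w(y)=1$ and $\widehat q\,\widehat B^\top\widehat w(y)=y$. Thus $y$ is the scaled factor exposure according to the fitted model.

**Theorem 1.** *Suppose $\widehat M$ is invertible and $\widehat q>0$. For every uncertainty set, $\widehat w_{\mathcal U}=\widehat w(y)$ for a vector $y$ satisfying*
$$\|y\|^2\le\Psi(y)\le\widehat h^\top y.\tag{2.3}$$
*For the Wasserstein ball, $y=\tau(I_K+\tau\widehat D)^{-1}\widehat h$ with $\tau=\tau(\delta)$.*

**Remark 1.** WYSZ also impose $\widehat\mu_f^\top\widehat B^\top w-\sqrt\delta\|\widehat B^\top w\|\ge\rho$, where $\widehat\mu_f=O_p(1)$ estimates the factor mean. At $\widehat w_\delta$ the left side is at least $-(\|\widehat\mu_f\|+1)\|\widehat h\|/\widehat q$, which is $o_p(1)$ under the assumptions below. The constraint is therefore asymptotically slack, uniformly in $\delta$, for any fixed $\rho<0$. All calibrated values of $\rho$ in their Table 4 are negative. Binding targets are not treated here.

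## 3 Uncertainty Quantification

### 3.1 The true factor exposure

**Assumption 1.** (a) $\{F_t\}$ is a fixed stationary ergodic process with absolutely summable autocovariances, independent of the errors. (b) The $e_t$ are i.i.d. and centered, $\mathrm E\exp(a^\top e_t)\le\exp(C\|a\|^2)$ for all $a$, and $\lambda_{\min}(\Sigma_e)\ge1/C$.

**Assumption 2.** (a) $p/T\to c\in(0,\infty)$. (b) All eigenvalues of $B^\top B$ are of order $\lambda$, where $\sqrt T\le\lambda\le p$, and $\max_i\|b_i\|^2\le C\lambda/p$. (c) $q\asymp p$, $h^\top Mh\asymp p$, and
$$\theta:=p\|h\|^2/q\to\theta_*\in(0,\infty].$$

**Assumption 3.** There is a matrix $\widetilde W$, a function of the errors alone, with $\|\widetilde W-W_0\|=o_p(1)$ and $\|W-\widetilde W\|=o_p(\lambda^{-1/2})$.

**Assumption 4.** The vector $g=(B^\top\Omega_0B)^{-1}B^\top\Omega_0m$ satisfies $\|g\|=o(\|h\|)$.

Since $q+h^\top Mh=\mathbf 1^\top W_0\mathbf 1$, Assumption 2(c) says that the loadings explain part of $\mathbf 1$ but not all of it. A market factor with dispersed betas is the standard example. It follows that $\theta\asymp\|h\|^2\asymp p/\lambda$. Pervasive factors therefore have $\theta_*<\infty$, and weaker factors have $\theta_*=\infty$.

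Assumption 3 holds when $\Sigma_e$ is known, and Section 4.1 verifies it for adaptive thresholding. Assumption 4 is automatic for weighted principal components, because then $g=0$. For ordinary principal components it holds, for example, when $\Sigma_e\propto I_p$.

Rotating $\widehat F$ and $\mathcal U$ together does not change $\widehat w_{\mathcal U}$. Estimated and true $K$-vectors are compared under the rotation of Lemma 2.

**Theorem 2.** *Under Assumptions 1–3 there are vectors $Z_T\Rightarrow N(0,I_K)$ such that, for every fixed $C$ and uniformly over $\|y\|\le C\|h\|$,*
$$q\,B^\top\widehat w(y)=y+c\,h-g+\sqrt{q/T}\,Z_T+o_p(\|h\|).\tag{3.1}$$

The term $ch$ is exposure that the fitted model does not see. An uncertainty set can change $y$, but it has no effect on this term.

### 3.2 Coverage of the worst-case variance

Define the *coverage* of $\mathcal U$ as
$$\pi_T(\mathcal U)=P\left\{\|B^\top\widehat w_{\mathcal U}\|^2\le\Psi(\widehat B^\top\widehat w_{\mathcal U})\right\}.$$
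This is the probability that the reported worst-case factor variance bounds the true one, with no distribution shift at all. When $\widehat\Sigma_e=\Sigma_e$, it is exactly the probability that the optimal value of (2.1) bounds the out-of-sample variance.

**Theorem 3.** *Suppose Assumptions 1–4 hold.*

*(a) For every sequence of uncertainty sets, if $\theta_*<\infty$ then*
$$\limsup\pi_T(\mathcal U)\le\Phi\left(\left(\tfrac14-c\right)\sqrt{\theta_*/c}\right).\tag{3.2}$$
*If $\theta_*=\infty$ and $c>1/4$, then $\pi_T(\mathcal U)\to0$.*

*(b) Consider Wasserstein balls whose possibly random size tends in probability to a constant $\delta\in[0,\infty]$, and let $\tau=\tau(\delta)$. If $\theta_*<\infty$, then*
$$\pi_T\to P\left\{\big\|(\tau+c)u+\sqrt{c/\theta_*}\,Z\big\|^2\le\tau\right\},$$
*where $u$ is any unit vector and $Z\sim N(0,I_K)$. If $\theta_*=\infty$, then*
$$\pi_T\to1\ \text{ if }\ c<\frac{\sqrt\delta}{(1+\sqrt\delta)^2},\qquad \pi_T\to0\ \text{ if }\ c>\frac{\sqrt\delta}{(1+\sqrt\delta)^2}.\tag{3.3}$$

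The fraction in (3.3) has maximum $1/4$ at $\delta=1$, so the threshold in (a) is sharp. A vanishing radius has limiting coverage at most $\Phi(-\sqrt{c\theta_*})<1/2$ for every $c>0$.

Coverage also tends to zero as $\delta\to\infty$. A large ball makes the portfolio nearly neutral to the estimated factors. The reported factor risk then disappears, while the hidden exposure remains.

### 3.3 Choice of $\delta$

Suppose the future factor law may lie within a fixed transport cost $\delta_0\ge0$ of the true one, and put $\tau_0=\tau(\delta_0)$. The population objective and the relative regret are
$$V(w)=\tau_0^{-1}\|B^\top w\|^2+w^\top\Sigma_ew,\qquad L(w)=\frac{V(w)}{\min_{v^\top\mathbf 1=1}V(v)}-1.$$
For $\delta_0=0$, $V$ is the ordinary out-of-sample variance. From now on $u=h/\|h\|$.

**Theorem 4.** *Under Assumptions 1–4 there is a random variable $J_T\ge0$, not depending on $y$, such that uniformly over $\|y\|\le C\|h\|$,*
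$$T\,L(\widehat w(y))=J_T+\tau_0^{-1}\left\|\sqrt{T/q}\,\{y-(\tau_0-c)h\}+Z_T\right\|^2+o_p(\theta).\tag{3.4}$$
*In particular, uniformly over $\delta\in[0,\infty]$,*
$$T\,L(\widehat w_\delta)=J_T+\tau_0^{-1}\left\|\sqrt{\theta/c}\,\{\tau(\delta)+c-\tau_0\}\,u+Z_T\right\|^2+o_p(\theta).\tag{3.5}$$

The bias in (3.5) is asymptotically minimized by the size $\delta^+$ defined by
$$\boxed{\ \frac1{(1+\sqrt{\delta^+})^2}=\left(\frac1{(1+\sqrt{\delta_0})^2}-\frac pT\right)_+\ }\tag{3.6}$$
Without distribution shift and with $p<T$, this rule multiplies the estimated factor covariance by $T/(T-p)$. It does not involve the loadings, the number of factors or their long-run variance.

**Remark 2.** If Assumption 4 fails, the same proof gives (3.4) with $y-g$ in place of $y$ inside the norm. If $c-h^\top g/\|h\|^2\to c_g$, it also gives (3.2) with $\frac14-c_g$ in place of $\frac14-c$. With unweighted principal components and heterogeneous errors, the thresholds can therefore shift.

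### 3.4 Implementation

**Algorithm 1.**

1. Compute $\widehat\Sigma_e$ from the residuals of ordinary principal components.
2. Recompute $\widehat F$ and $\widehat B$ with $\Omega=\widehat\Sigma_e^{-1}$.
3. If $p/T\le\tau_0$, return the robust portfolio $\widehat w_{\delta^+}$.
4. If $p/T>\tau_0$, return $\widehat w\big((\tau_0-p/T)\widehat h\big)$.

Step 4 over-hedges the estimated factors. Its exposure has $\widehat h^\top y<0$, so by (2.3) no uncertainty set produces it.

## 4 Theoretical Guarantee of Optimality

### 4.1 Estimation of the error covariance

Let $\widehat e_{it}$ be the residuals in Step 1. Let $\widehat s_{ij}$ and $\widehat\vartheta_{ij}$ be the sample mean and variance of $\widehat e_{it}\widehat e_{jt}$, and put $\omega=\sqrt{\log p/T}$. The adaptive estimator of Fan, Liao and Mincheva (2013), which WYSZ use, keeps $\widehat s_{ii}$ and thresholds the other entries at $C_0\omega\widehat\vartheta_{ij}^{1/2}$. I take soft thresholding.

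**Proposition 1.** *Suppose Assumptions 1–2 hold, $\|\Sigma_e\|_1\le C$ and $\min_{i,j}\mathrm{Var}(e_{it}e_{jt})\ge1/C$. Suppose each row of $\Sigma_e$ has at most $s$ nonzero entries, with $s(\log p)^{3/2}=o(\sqrt T)$. For sufficiently large $C_0$, the thresholded estimator satisfies Assumption 3 with $\|\widetilde W-W_0\|=O_p(s\omega)$. If $\Sigma_e$ is diagonal, so does $\mathrm{diag}(\widehat s_{ii})$.*

The term $J_T$ can be evaluated in two settings, each with its own constant $\kappa$.

- **Setting A** ($\kappa=0$). $\|W-W_0\|=o_p(\lambda^{-1/2})$. This covers known $\Sigma_e$, and thresholding when $s^2\lambda\log p=o(T)$.
- **Setting B** ($\kappa=2$). The errors are Gaussian, $\Sigma_e=\mathrm{diag}(\sigma_i^2)$ is unknown, and $\widehat\Sigma_e=\mathrm{diag}(\widehat s_{ii})$.

**Proposition 2.** *Under Assumptions 1–2, in either setting, $J_T=\theta+\kappa+o_p(\theta)$.*

### 4.2 Asymptotic efficiency

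Fix a sequence $(B^\circ,\Sigma_e^\circ)$ satisfying Assumptions 1–2, and let $\epsilon_T=\log T/\sqrt T$. The neighborhood $\mathcal N_0$ consists of all $(B,\Sigma_e^\circ)$ with $\max_i\|b_i-b_i^\circ\|\le\epsilon_T$. For diagonal $\Sigma_e^\circ$, the neighborhood $\mathcal N_2$ also lets each $\sigma_i^2$ vary by $\epsilon_T$.

**Theorem 5.** *Let the errors be Gaussian, $\mathrm EF_t=0$ and $\kappa\in\{0,2\}$. Let $\widetilde w$ be any fully invested portfolio rule, even one that observes the factors. If $\theta_*<\infty$, then for every $x$,*
$$\limsup\ \inf_{\mathcal N_\kappa}P\{T\,L(\widetilde w)\le x\}\le P\{\theta_*+\kappa+\chi^2_K/\tau_0\le x\}.$$
*If $\theta_*=\infty$, then $\inf_{\mathcal N_\kappa}P\{T\,L(\widetilde w)\le(1-\epsilon)\theta\}\to0$ for every $\epsilon>0$.*

Accordingly, call a rule *efficient* if
$$T\,L\Rightarrow\theta_*+\kappa+\chi_K^2/\tau_0\quad(\theta_*<\infty),\qquad\text{or}\qquad T\,L/\theta\overset p\to1\quad(\theta_*=\infty).$$

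**Theorem 6.** *Suppose Assumptions 1–4 hold, in Setting A or B.*

*(a) If $c\le\tau_0$, then $\widehat w_{\delta^+}$ is efficient. Algorithm 1 is efficient for every $c$.*

*(b) If $c>\tau_0$, no sequence of uncertainty sets is efficient. If also $\theta_*=\infty$, every such sequence satisfies*
$$T\,L(\widehat w_{\mathcal U})/\theta\ge1+\frac{(c-\tau_0)^2}{c\,\tau_0}-o_p(1),$$
*and $\delta=\infty$ attains this bound.*

*(c) Let $\delta_0=0$ and $\widehat\delta\overset p\to0$. If $\theta_*<\infty$, then $T\,L(\widehat w_{\widehat\delta})\Rightarrow\theta_*+\kappa+\chi^2_K(c\theta_*)$, where the chi-square has noncentrality $c\theta_*$. If $\theta_*=\infty$, then $T\,L(\widehat w_{\widehat\delta})/\theta\overset p\to1+c$.*

The assumptions hold along every sequence in $\mathcal N_\kappa$, so Algorithm 1 attains the bound of Theorem 5 uniformly. By (c), a radius of order $1/T$ has the same limiting regret as no robustification. For weaker factors that regret is $1+c$ times the optimum.

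Coverage and efficiency conflict even below the first threshold.

**Corollary 1.** *Under the conditions of Theorem 6, let $\delta_0=0$, $\theta_*=\infty$ and $c<1/4$. If $\pi_T(\mathcal U)\to1$, then*
$$T\,L(\widehat w_{\mathcal U})/\theta\ge1+\frac{(1-\sqrt{1-4c})^2}{4c}-o_p(1).$$
*Wasserstein balls with coverage tending to one come arbitrarily close to this bound.*

## 5 Numerical Illustration

Take Setting B with $K=1$, $\Sigma_e=I_p$ and $\delta_0=0$. Let the loadings have cross-sectional mean $1$ and standard deviation $1/3$. Then $h=0.9$, $q=0.1p$ and $\theta=8.1$. Table 1 evaluates the limit formulas; it is not a simulation. The ratios $0.4$ and $0.8$ are those of the empirical study in WYSZ.

**Table 1.** Limiting coverage and regret.

| | $c=0.1$ | $c=0.4$ | $c=0.8$ |
|---|---|---|---|
| Coverage, vanishing radius | 0.184 | 0.036 | 0.005 |
| Coverage, $\delta=1$ | 0.911 | 0.250 | 0.040 |
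| Bound (3.2) over all sets | 0.911 | 0.250 | 0.040 |
| Efficient size $\delta^+$ | 0.003 | 0.085 | 1.528 |
| Mean of the limit of $TL$, vanishing radius | 11.9 | 14.3 | 17.6 |
| Mean of the limit of $TL$, size $\delta^+$ | 11.1 | 11.1 | 11.1 |

## 6 Conclusion

Uncertainty about the factors can replace uncertainty about the loadings only within sharp limits. It can certify risk only up to $p/T=1/4$. It can yield an efficient portfolio up to $p/T=1$, or up to $(1+\sqrt{\delta_0})^{-2}$ under a genuine shift. Within that range the efficient radius is (3.6).

The paper does not cover binding return targets or serially dependent errors. For pervasive factors with a general unknown sparse $\Sigma_e$, Theorems 2–4 hold, but I do not claim that the radius-free term $J_T$ is minimax.

## References

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6.

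Aolaritei, L., S. Shafiee and F. Dörfler (2022). Wasserstein distributionally robust estimation in high dimensions: performance analysis and optimal hyperparameter tuning. arXiv:2206.13269.

Blanchet, J., L. Chen and X. Y. Zhou (2022). Distributionally robust mean-variance portfolio selection with Wasserstein distances. *Management Science* 68.

Chang, J., Y. Ding, Z. Shi and B. Zhang (2026). Zero variance portfolio. arXiv:2602.19462.

Choi, I. (2012). Efficient estimation of factor models. *Econometric Theory* 28.

Ding, Y., Y. Li and X. Zheng (2021). High dimensional minimum variance portfolio estimation under statistical factor models. *J. Econometrics* 222.

Fan, J., Y. Liao and M. Mincheva (2013). Large covariance estimation by thresholding principal orthogonal complements. *J. R. Stat. Soc. B* 75.

Goldberg, L. R., A. Papanicolaou and A. Shkolnik (2022). The dispersion bias. *SIAM J. Financial Math.* 13.

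Goldfarb, D. and G. Iyengar (2003). Robust portfolio selection problems. *Math. Oper. Res.* 28.

Gurdogan, H. and A. Shkolnik (2024). The quadratic optimization bias of large covariance matrices. arXiv:2410.03053.

Jakobsen, M. E. and J. Peters (2022). Distributional robustness of K-class estimators and the PULSE. *Econometrics Journal* 25.

Lam, H. (2021). On the impossibility of statistically improving empirical optimization: a second-order stochastic dominance perspective. arXiv:2105.13419.

Markowitz, H. (1952). Portfolio selection. *J. Finance* 7.

Mohajerin Esfahani, P. and D. Kuhn (2018). Data-driven distributionally robust optimization using the Wasserstein metric. *Math. Programming* 171.

Nagar, A. L. (1959). The bias and moment matrix of the general k-class estimators of the parameters in simultaneous equations. *Econometrica* 27.

Shepard, P. (2009). Second order risk. arXiv:0908.2455.

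Vershynin, R. (2018). *High-Dimensional Probability.* Cambridge University Press.

Wu, R., Y. Yang, H. L. Shang and H. Zhu (2024). Uncertainty learning for high-dimensional mean-variance portfolio. arXiv:2405.16989.

## Appendix: Proofs

### A.1 Proof of Theorem 1

Write a feasible portfolio as $w=\widehat w(y)+w_\perp$ with $y=\widehat q\widehat B^\top w$. Then $w_\perp$ is orthogonal to $\mathbf 1$ and to the columns of $\widehat B$, while $\widehat\Sigma_e\widehat w(y)$ lies in their span. Also $\widehat B^\top W\widehat m=0$. Hence
$$\widehat q^{\,2}\{\Psi(\widehat B^\top w)+w^\top\widehat\Sigma_ew\}=\widehat q+\Psi(y)+y^\top\widehat Dy-2\widehat h^\top y+\widehat q^{\,2}w_\perp^\top\widehat\Sigma_ew_\perp.\tag{A.1}$$

The function $\Psi$ is convex, lower semicontinuous and homogeneous of degree two, with $\Psi(0)=0$. Since $\mathbb P_T\in\mathcal U$, we have $\Psi(y)\ge\|y\|^2$. So (A.1) has a unique minimizer, at which $w_\perp=0$ and $\Psi(y)<\infty$.

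Optimality along the ray $\{ty:t>0\}$ gives $\Psi(y)+y^\top\widehat Dy=\widehat h^\top y$, which proves (2.3). For the ball, minimize the quadratic in (A.1). $\square$

### A.2 Basic lemmas

Put $\eta=\sqrt{p/\lambda}\ge1$, so that $\|h\|\asymp\eta$ and $\theta\asymp\eta^2$. Let $\mathsf F$ be the $T\times K$ matrix of demeaned factors. Let $E$ be the $p\times T$ matrix of demeaned errors divided by $\sqrt T$. Define
$$Q=\mathsf F(\mathsf F^\top\mathsf F)^{-1/2},\qquad B_0=B(\mathsf F^\top\mathsf F/T)^{1/2},\qquad N=EQ.$$
Then $X:=R/\sqrt T=B_0Q^\top+E$, and $\mathsf F^\top\mathsf F/T\to I_K$ by ergodicity.

**Lemma 1.** *Under Assumptions 1–2:*

1. $\|E\|=O_p(1)$.
2. $a^\top(EE^\top-\Sigma_e)b=O_p(T^{-1/2}\|a\|\|b\|)$ *for deterministic $a,b$.*
3. $N^\top a=O_p(T^{-1/2}\|a\|)$ *for any vector $a$ that is a function of the errors alone.*
4. $N^\top W_0N\overset p\to cI_K$.
5. $Z_T:=-\sqrt{T/q}\,N^\top W_0m\Rightarrow N(0,I_K)$.

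*Proof.* A $T\times p$ matrix with independent, centered, isotropic, uniformly sub-Gaussian rows has norm $O_p(\sqrt T+\sqrt p)$ (Vershynin, 2018, Theorem 4.6.1). Applying this to the whitened errors gives part 1. Part 2 follows from Chebyshev's inequality.

For part 3, let $z=E^\top a$. Its entries sum to zero, so
$$N^\top a=(\mathsf F^\top\mathsf F)^{-1/2}\sum_t(F_t-\mathrm EF_t)z_t.$$
Given the errors, the sum has second moment at most $C\|z\|^2$, because the autocovariances are summable. Now use part 1.

For parts 4 and 5, condition on the factors. Fix a unit vector $\alpha$ and let $a=Q\alpha$. Then $\sum a_t=0$ and $\sum a_t^2=1$. Stationarity and square integrability give $\max_t|a_t|=o_p(1)$. Also $N\alpha=T^{-1/2}\sum_ta_te_t$.

Thus $\alpha^\top N^\top W_0N\alpha$ has conditional mean $p/T$. Its conditional variance is at most
$$T^{-2}\Big\{\sum_ta_t^4\,\mathrm E(e_t^\top W_0e_t)^2+2p\Big\}\le C\max_ta_t^2+C/T.$$
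Polarization gives part 4. Finally, $\alpha^\top Z_T=-\sum_ta_te_t^\top W_0m/\sqrt q$ has conditional variance one and satisfies Lyapunov's condition. $\square$

**Lemma 2.** *Suppose Assumptions 1–2 hold and $\|\Omega-\Omega_0\|=o_p(1)$. Rotate $\widehat Q=\widehat F/\sqrt T$ so that $H=Q^\top\widehat Q$ is symmetric positive semidefinite. Put $\Delta=\widehat Q-QH$, $\Lambda=\widehat B^\top\Omega\widehat B$ and $\widehat N=E\widehat Q$. Then*
$$\Delta=(I-QQ^\top)E^\top\Omega\widehat B\Lambda^{-1},\qquad\|\Delta\|=O_p(\lambda^{-1/2}),\qquad H=I_K+O_p(\lambda^{-1}),\tag{A.2}$$
$$\widehat B=BG+\widehat N,\qquad G=I_K+o_p(1),\qquad\|\widehat N-N\|=O_p(\lambda^{-1/2}).\tag{A.3}$$

*Proof.* The rotation exists by the polar decomposition. We have $\widehat B=X\widehat Q$ and $X^\top\Omega\widehat B=\widehat Q\Lambda$. The eigenvalues of $\Lambda$ are the $K$ largest squared singular values of $\Omega^{1/2}X$. By Weyl's inequality and Lemma 1(1), they are of order $\lambda$.

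Multiplying the eigenvector equation by $I-QQ^\top$ gives the formula for $\Delta$, and hence its order. Next, $H^2=I_K-\Delta^\top\Delta$. Finally, take $G=(\mathsf F^\top\mathsf F/T)^{1/2}H$ and note that $\widehat N=NH+E\Delta$. $\square$

In particular $\|\widehat B-B\|=o_p(\sqrt\lambda)$. Under Assumption 3 it follows that
$$\widehat M=M+o_p(\lambda),\quad\widehat h=h+o_p(\eta),\quad\|\widehat m-m\|=o_p(\sqrt p),\quad\widehat q/q\overset p\to1,\quad\|\widehat D\|=O_p(1/\lambda).\tag{A.4}$$
Moreover,
$$\widehat m=m+Bd-\widehat N\widehat h,\qquad d:=h-G\widehat h=o_p(\eta).\tag{A.5}$$

### A.3 Proof of Theorem 2

Let $v=W\widehat m$, so that $v=W_0m+o_p(\sqrt p)$. Since $\widehat B^\top v=0$,
$$G^\top B^\top v=-HN^\top v-\Delta^\top E^\top v.\tag{A.6}$$

For deterministic $a$, Assumption 3 and Lemma 1(3) give
$$N^\top(W-W_0)a=N^\top(W-\widetilde W)a+N^\top(\widetilde W-W_0)a=o_p(\lambda^{-1/2}\|a\|).$$
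Hence $N^\top Wm=N^\top W_0m+o_p(\eta)$ and $N^\top WB=O_p(1)$. By (A.3) and Lemma 1(4), $N^\top W\widehat N=cI_K+o_p(1)$. Substituting (A.5),
$$N^\top v=-\sqrt{q/T}\,Z_T-ch+o_p(\eta).\tag{A.7}$$

For the last term of (A.6), formula (A.2) gives
$$\Delta^\top E^\top v=\Lambda^{-1}\widehat B^\top\Omega\,(EE^\top v-NN^\top v).$$
The part containing $NN^\top v$ is $O_p(\eta/\sqrt\lambda)$ by (A.7). Also
$$\Lambda^{-1}\widehat B^\top\Omega=(B^\top\Omega_0B)^{-1}B^\top\Omega_0+o_p(\lambda^{-1/2}).$$
By Lemma 1(1)–(2),
$$\Delta^\top E^\top v=(B^\top\Omega_0B)^{-1}B^\top\Omega_0EE^\top W_0m+o_p(\eta)=g+o_p(\eta).$$

Since $\|g\|=O(\eta)$, equation (A.6) yields $B^\top v=ch-g+\sqrt{q/T}Z_T+o_p(\eta)$. Insert this in (2.2). Then use $B^\top W\widehat B\widehat M^{-1}=I_K+o_p(1)$, $\widehat h^\top y/\widehat q=O_p(1/\lambda)$ and $\widehat q/q\overset p\to1$. $\square$

### A.4 Proof of Theorem 3

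By (2.3), $\|y\|\le\|\widehat h\|$, so Theorem 2 applies to all uncertainty sets simultaneously. Put $a=\widehat qB^\top\widehat w_{\mathcal U}/\|h\|$. Then
$$a=y/\|h\|+cu+\sqrt{c/\theta}\,Z_T+o_p(1).\tag{A.8}$$
The coverage event is $\|a\|^2\le\Psi(y)/\|h\|^2$. By (2.3) and (A.4), it implies $\|a\|^2\le u^\top y/\|h\|+o_p(1)$. Eliminating $y$ with (A.8) gives
$$c+\sqrt{c/\theta}\,u^\top Z_T\le u^\top a-\|a\|^2+o_p(1)\le\tfrac14+o_p(1).\tag{A.9}$$
Since $u^\top Z_T\Rightarrow N(0,1)$, part (a) follows.

For the ball, Theorem 1 and (A.4) give $y/\|h\|=\tau u+o_p(1)$ and $\Psi(y)/\|h\|^2=\tau+o_p(1)$. If $\theta_*<\infty$, the claim follows from (A.8), because the normal law is rotation invariant and gives no mass to spheres.

If $\theta_*=\infty$, the coverage event becomes $(\tau+c)^2\le\tau+o_p(1)$. The identity $\sqrt\tau-\tau=\sqrt\delta/(1+\sqrt\delta)^2$ then gives (3.3). $\square$

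### A.5 Proof of Theorem 4

Write $\|x\|_e^2=x^\top\Sigma_ex$. Let $\Pi$ be the orthogonal projection, for this norm, onto the complement of the span of $W_0\mathbf 1$ and the columns of $W_0B$. Its spectral norm is bounded.

Put $A=\tau_0^{-1}I_K+D$ and $y^*=A^{-1}h=\tau_0h+O(\eta/\lambda)$. The population version of (A.1) gives $q^2\min V=q-h^\top y^*$. For every feasible $w$ it also gives
$$T\,L(w)=\frac{\gamma T}q\left\{(qB^\top w-y^*)^\top A(qB^\top w-y^*)+\|q\Pi w\|_e^2\right\},\tag{A.10}$$
where $\gamma=q/(q-h^\top y^*)=1+O(1/\lambda)$. By Theorem 2, the first term contributes the squared norm in (3.4), up to $o_p(\theta)$.

For the second term, note that $\Pi W_0m=0$ and $\Pi W_0B=0$. Therefore $\|\Pi v\|=o_p(\sqrt p)$ and $\|\Pi W\widehat B\|=o_p(\sqrt\lambda)$. By (2.2), uniformly in $y$,
$$\|\widehat q\,\Pi\widehat w(y)-\Pi v\|=O_p(1/\lambda)\,o_p(\sqrt p)+o_p(\sqrt\lambda)\,O_p(\eta/\lambda)=o_p(\sqrt p/\lambda).$$
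Hence $\|\widehat q\,\Pi\widehat w(y)\|_e^2=\|\Pi v\|_e^2+o_p(p/\lambda)$. This proves (3.4) with
$$J_T=\gamma\,(T/q)(q/\widehat q)^2\|\Pi v\|_e^2.$$
For (3.5), use $y=\tau(\delta)h+o_p(\eta)$, which holds uniformly in $\delta$. $\square$

### A.6 Proof of Proposition 1

Apply Lemma 2 with $\Omega=I_p$. A subscript $j$ on a matrix denotes its $j$th row. Sub-Gaussian and Bernstein bounds, with a union bound, give $\max_{i,j}|(EE^\top-\Sigma_e)_{ij}|\le C_1\omega$ with probability tending to one. They also give
$$\max_j\|N_j\|=O_p(\omega),\quad\max_j\|(EE^\top-\Sigma_e)_jB\|=O_p(\omega\sqrt\lambda),\quad\max_{j,t}|e_{jt}|=O_p(\sqrt{\log p}).$$
The first of these is obtained conditionally on the factors.

Since $\|(\Sigma_eB)_j\|\le C\sqrt{\lambda/p}$, inserting $\widehat B=BG+\widehat N$ in (A.2) yields
$$\max_j\|E_j\Delta\|=O_p(\omega/\sqrt\lambda+1/\lambda).$$
As $\lambda\ge\sqrt T$, it follows that $\max_j\|\widehat N_j\|=O_p(\omega)$.

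The scaled residual matrix is $\widehat E=X(I-\widehat Q\widehat Q^\top)=E-\widehat N\widehat Q^\top+B_0S$, where
$$S=(I_K-H^2)Q^\top-H\Delta^\top,\qquad S\widehat Q=0,\qquad\|S\|=O_p(\lambda^{-1/2}).$$
Thus $\max_j\|\widehat E_j-E_j\|=O_p(\omega)$, and
$$\widehat E\widehat E^\top-EE^\top=-\widehat N\widehat N^\top+B_0SE^\top+ES^\top B_0^\top+B_0SS^\top B_0^\top.$$
The rows of $B_0$ are uniformly $O_p(\sqrt{\lambda/p})$, so
$$\max_{i,j}|\widehat s_{ij}-(EE^\top)_{ij}|=O_p\big(\omega^2+(p\lambda)^{-1/2}\big).\tag{A.11}$$
This proves the diagonal case, with $\widetilde W=\mathrm{diag}(1/(EE^\top)_{ii})$.

For thresholding, compute $\widetilde\vartheta_{ij}$ and $\widetilde\Sigma_e$ from the demeaned true errors in place of the residuals. Each residual series is uniformly within Euclidean distance $O_p(\sqrt{\log p})$ of the corresponding error series. Products of two series are therefore within distance $O_p(\log p)$. Hence
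$$\max_{i,j}|\widehat\vartheta_{ij}^{1/2}-\widetilde\vartheta_{ij}^{1/2}|=O_p(\log p/\sqrt T).$$

The errors have bounded moments of every order. Rosenthal's inequality and a union bound over the $O(T^2)$ pairs give $\max_{i,j}|\widetilde\vartheta_{ij}-\mathrm{Var}(e_{it}e_{jt})|=o_p(1)$. For large $C_0$, both families of thresholds thus lie in $[2C_1\omega,C\omega]$ with probability tending to one.

Both estimators then vanish off the support of $\Sigma_e$, and $\|\widetilde\Sigma_e-\Sigma_e\|=O_p(s\omega)=o_p(1)$. Soft thresholding is 1-Lipschitz in both its argument and its threshold, so
$$\|\widehat\Sigma_e-\widetilde\Sigma_e\|=O_p\big(s(\log p)^{3/2}/T+s(p\lambda)^{-1/2}\big)=o_p(\lambda^{-1/2}).$$
Take $\widetilde W=\widetilde\Sigma_e^{-1}$. $\square$

### A.7 Proof of Proposition 2

By (A.3)–(A.5),
$$\Pi v=\Pi(W-W_0)(m+Bd)-\Pi W_0Nh+o_p(\eta).$$
The matrix $I-\Pi$ is deterministic, bounded and of rank $K+1$. Lemma 1(3) therefore gives $(I-\Pi)W_0N=O_p(T^{-1/2})$.

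In Setting A the first term is $o_p(\eta)$. Lemma 1(4) then gives $\|\Pi v\|_e^2=c\|h\|^2+o_p(\eta^2)$.

In Setting B, $\widetilde W-W_0=\mathrm{diag}(\zeta_i/\sigma_i^2)$, where the $\zeta_i$ are independent copies of $T/\chi^2_{T-1}-1$. They satisfy $\mathrm E\zeta_i=O(1/T)$, $T\,\mathrm E\zeta_i^2\to2$ and $\mathrm E\zeta_i^4=O(T^{-2})$. Put $a=(\widetilde W-W_0)m$. The entries of $m$ are bounded by Assumption 2, so first and second moments give
$$\|(\widetilde W-W_0)B\|=O_p(1),\qquad\|a\|_e^2=2q/T+o_p(1),\qquad(I-\Pi)a=O_p(T^{-1/2}).$$
Thus $\Pi v=a-W_0Nh+o_p(\eta)$. The cross term $a^\top Nh$ is $O_p(\eta/\sqrt T)$ by Lemma 1(3).

In both settings $\|\Pi v\|_e^2=\kappa q/T+c\|h\|^2+o_p(\eta^2)$. Multiplying by $T/q$ proves the claim. $\square$

### A.8 Proof of Theorem 5

Superscript $\circ$ marks quantities at the center of the neighborhood. Uniformly on $\mathcal N_\kappa$ we have $\|B-B^\circ\|=O(\log T)=o(\sqrt\lambda)$. Hence $h=h^\circ+o(\eta)$, $q/q^\circ\to1$ and $\theta/\theta^\circ\to1$.

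*Step 1: a conjugate prior.* Let $n_0=T/\sqrt{\log T}$. If $\kappa=2$, draw the $\sigma_i^{-2}$ independently from gamma laws with shape $n_0$ and means $(\sigma_i^\circ)^{-2}$. Given $\Sigma_e$, draw the columns of $B-B^\circ$ independently from $N(0,\Sigma_e/n_0)$.

The largest coordinate deviation is $O_p(\sqrt{\log p/n_0})=o_p(\epsilon_T)$, so the prior mass of $\mathcal N_\kappa$ tends to one. It therefore suffices to bound the stated probabilities under the joint law of parameters and data.

Let $\mathcal D=(r_t,F_t)_{t\le T}$, and set
$$\Gamma=\Big(n_0I_K+\sum_tF_tF_t^\top\Big)^{-1},\qquad\bar B=\Big(n_0B^\circ+\sum_tr_tF_t^\top\Big)\Gamma,\qquad\bar W=\mathrm E(W_0\mid\mathcal D).$$
Then $T\Gamma\overset p\to I_K$. By normal–gamma conjugacy, given $\mathcal D$,
$$W_0=\bar W(I+\Xi),\qquad B=\bar B+\Sigma_e^{1/2}Y\Gamma^{1/2}.\tag{A.12}$$
Here $Y$ is a standard Gaussian $p\times K$ matrix independent of $\Xi$. If $\kappa=0$, then $\Xi=0$. If $\kappa=2$, then $I+\Xi$ is diagonal, with i.i.d. gamma entries of mean one and variance $(n_0+T/2)^{-1}\sim2/T$. In particular,
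$$\|\Xi\|=o_p(1),\qquad\|\Xi\mathbf 1\|+\|\Xi\bar B\|+\|B-\bar B\|=O_p(1),\qquad\max_i\|\bar b_i-b_i^\circ\|=O_p(\epsilon_T).\tag{A.13}$$

*Step 2: the second term of (A.10).* Fix $C_2$. Work on the event that the parameter lies in $\mathcal N_\kappa$ and $TL(\widetilde w)\le C_2\theta^\circ$. By (A.10), $y:=qB^\top\widetilde w$ is $O(\eta)$. The population version of (2.2) gives
$$q\Pi\widetilde w=q\widetilde w-W_0(\alpha_0\mathbf 1-B\alpha),$$
where $\alpha_0=1-h^\top y/q=1+o(1)$ and $\alpha=\alpha_0h-M^{-1}y=h^\circ+o(\eta)$. Now expand
$$W_0(\alpha_0\mathbf 1-B\alpha)=\bar W(\alpha_0\mathbf 1-\bar B\alpha)+\bar W\Xi(\alpha_0\mathbf 1-\bar B\alpha)-W_0(B-\bar B)\alpha.$$

Let $\mathcal S$ be the span of $\bar W^{-1/2}\widetilde w$, $\bar W^{1/2}\mathbf 1$ and the columns of $\bar W^{1/2}\bar B$. It is determined by $\mathcal D$ and has dimension at most $K+2$. By (A.12)–(A.13), the vector $\bar W^{-1/2}q\Pi\widetilde w$ lies within $o_p(\eta)$ of $\mathcal S-\xi$, where
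$$\xi=\Xi\bar W^{1/2}(\mathbf 1-\bar Bh^\circ)-Y\Gamma^{1/2}h^\circ.$$

Given $\mathcal D$, the coordinates of $\xi$ are independent and centered, with bounded kurtosis. Since $\epsilon_T\eta\to0$, the entries of $\mathbf 1-\bar Bh^\circ$ are uniformly within $o_p(1)$ of those of $m^\circ$. The conditional variances $\nu_i$ of the $\xi_i$ therefore satisfy
$$\max_i\nu_i=O_p(\eta^2/T),\qquad\sum_i\nu_i=\kappa q^\circ/T+c\|h^\circ\|^2+o_p(\eta^2).$$
Chebyshev's inequality gives $\|\xi\|^2=\sum_i\nu_i+o_p(\eta^2)$. The projection of $\xi$ onto $\mathcal S$ has conditional mean square at most $(K+2)\max_i\nu_i$.

Finally, $\|z\|_e=(1+o_p(1))\|\bar W^{-1/2}z\|$ uniformly in $z$. Consequently, on the event considered,
$$(\gamma T/q)\|q\Pi\widetilde w\|_e^2\ge\theta^\circ+\kappa-o_p(\theta^\circ).\tag{A.14}$$
This proves the theorem when $\theta_*=\infty$.

*Step 3: the first term of (A.10).* Let $\theta_*<\infty$ and fix $\epsilon\in(0,1)$. By (A.10) and (A.14), apart from an event of vanishing probability, $TL(\widetilde w)\le x$ implies
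$$Tq^\circ\|B^\top\widetilde w-\tau_0h^\circ/q^\circ\|^2\le\tau_0(x-\theta_*-\kappa)+\epsilon.\tag{A.15}$$
Because $q\,\widetilde w^\top\Sigma_e\widetilde w\ge\alpha_0^2$, it also implies
$$(q^\circ\,\widetilde w^\top\Sigma_e\widetilde w)\,T\Gamma\succeq(1-\epsilon)I_K.\tag{A.16}$$

Given $(\mathcal D,\Sigma_e)$, the vector $\sqrt{Tq^\circ}B^\top\widetilde w$ is normal, and its covariance is the left side of (A.16). Anderson's (1955) inequality states that translating a centered normal vector cannot increase its probability of lying in a centered ball. By conditioning, neither can enlarging its covariance.

On (A.16), the conditional probability of (A.15) is thus at most $P\{(1-\epsilon)\chi_K^2\le\tau_0(x-\theta_*-\kappa)+\epsilon\}$. Let $\epsilon\downarrow0$. $\square$

### A.9 Proofs of Theorem 6 and Corollary 1

The portfolios in (a) have $y=(\tau_0-c)h+o_p(\eta)$, and those in (c) have $y=h+o_p(\eta)$. Both parts follow from Theorem 4 and Proposition 2.

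For (b), inequality (2.3) gives $u^\top y\ge-o_p(\eta)$ for every uncertainty set. Projecting the vector in (3.4) onto $u$ yields
$$T\,L(\widehat w_{\mathcal U})\ge\theta+\kappa+\tau_0^{-1}\left\{(c-\tau_0)\sqrt{\theta/c}+u^\top Z_T\right\}_+^2-o_p(\theta).$$
If $\theta_*=\infty$, divide by $\theta$. Equality at $\delta=\infty$ follows from (3.5).

If $\theta_*<\infty$, put $b=(c-\tau_0)\sqrt{\theta_*/c}>0$. For $x>0$,
$$\liminf P\{\tau_0(TL-\theta_*-\kappa)>x\}\ge1-\Phi(\sqrt x-b).$$
For large $x$ the right side exceeds $P(\chi_K^2>x)$, which rules out efficiency.

For the corollary, take $a$ from (A.8) and put $t=u^\top a$. On the coverage event, (A.9) gives $t^2-t+c\le o_p(1)$. Hence $t\le t_++o_p(1)$, where $t_+=(1+\sqrt{1-4c})/2$. By (3.4) and Proposition 2,
$$TL/\theta=1+\|a-u\|^2/c+o_p(1)\ge1+(1-t_+)^2/c-o_p(1).$$
A Wasserstein ball has $a=(\tau+c)u+o_p(1)$. By (3.3), its coverage tends to one when $\sqrt\tau$ is slightly below $t_+$. Since $t_+^2+c=t_+$, its limiting regret approaches the bound as $\sqrt\tau\uparrow t_+$. $\square$
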